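\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\title{Weak Private Information Retrieval with One XOR per Server: How Sparse Must the Graph Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph-based storage, the $N$ servers are the vertices of a simple graph, and each file is an edge stored at its two endpoints. Vidya, Anand and Krishnan introduced weak private information retrieval for such systems, in a model where files are single bits and each server returns at most one XOR of its files. We study how far the download can be reduced in this model, under a maximal leakage constraint, on graphs of maximum degree $\Delta$. For any fixed leakage above one bit, we give a protocol that downloads $2^{O(\sqrt{\Delta}\log^2\Delta)}$ bits, regardless of $N$. Our main result is that an exponential dependence on a power of $\Delta$ is unavoidable. For any fixed leakage, we construct connected regular graphs of degree at most $(\log N)^{18}$ on which every protocol in the model downloads $\Omega(N)$ bits, as under perfect privacy. Hence, for fixed leakage above one bit, the worst-case download is $2^{\Delta^{\Theta(1)}}$, with exponent between $1/18$ and $1/2+o(1)$. The lower bound needs the restriction on the answers: without it, $\Delta$ bits suffice at one bit of leakage.
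\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) allows a client to fetch a file from a set of servers without telling any one of them which file it wants. The \emph{rate} of a protocol is the file size divided by the expected download. When every server holds every file, the best rate was found by Sun and Jafar \cite{SJ}.

In graph-based PIR, introduced in \cite{RTY} and developed in \cite{SGT,Kong,SK}, servers are vertices and each file is stored only at the two ends of an edge. Perfect privacy is expensive here. On any regular graph with $N$ vertices the rate is at most $2/N$, however small the degree \cite{SGT}.

Weak PIR \cite{Lin} accepts some leakage about the desired index in return for a higher rate. Vidya, Anand and Krishnan \cite{VAK} initiated its study for graph-based storage (G-WPIR). In their model, files are single bits and a server either stays silent or returns one XOR of its files. We call such protocols \emph{XOR protocols}. They biased the coins in the scheme of \cite{SK}, computed the resulting mutual information leakage and maximal leakage \cite{IWK}, and asked for converses and better schemes. Seshadri and Krishnan \cite{SeK} later proved a converse under a pointwise likelihood-ratio constraint. That constraint is much stronger than a bound on maximal leakage, so their converse does not apply here. Local PIR \cite{MNU} is a different relaxation, which hides the index only from the servers that store the file. We know of no published converse for G-WPIR under maximal leakage.

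At a fixed maximal leakage, the scheme of \cite{VAK} downloads $\Omega(N)$ bits on every regular graph of large enough degree (Remark~\ref{rem:compare}). On a sparse graph, one may hope to do much better by contacting only the servers near the desired file. We show that this works on every sufficiently sparse graph, but that it can fail already at polylogarithmic degree. The contributions are the following. All of them concern XOR protocols and maximal leakage.
\begin{itemize}
\item Section~\ref{sec:model} gives the model and states the results.
\item Section~\ref{sec:scheme} presents a scheme for all graphs of maximum degree $\Delta$. For fixed leakage above one bit, it downloads $2^{O(\sqrt\Delta\log^2\Delta)}$ bits (Theorem~\ref{thm:ach}).
\item Section~\ref{sec:proofs} analyzes the scheme. It also proves a converse for regular graphs that admit what we call a smooth walk (Theorem~\ref{thm:conv}).
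\item Section~\ref{sec:special} constructs such graphs from the group $\mathrm{SL}_6$ (Theorem~\ref{thm:coset}). For each fixed leakage, we obtain graphs with $\Delta\le(\log N)^{18}$ on which the download is $\Omega(N)$. On these graphs, no XOR protocol beats the scheme of \cite{VAK} by more than a constant factor.
\end{itemize}

Several ingredients come from other areas. The scheme uses a random radius, as in low-diameter decompositions \cite{LS}, and the conditional form of the Lov\'asz Local Lemma \cite{HSS}. Our graphs are coset graphs of elementary matrix groups, in the spirit of the high-dimensional expanders of Kaufman and Oppenheim \cite{KO}. The converse carries an average across the graph through a chain of samplers, an idea related to the fault-tolerant routing in \cite{BMV}. Short words in matrix groups are obtained by Horner's rule, as in \cite{BKL}.

\emph{Notation:} We write $[N]=\{1,\dots,N\}$, $\oplus$ for XOR, and $\mathbf 1[\cdot]$ for an indicator. Logarithms are to base $2$. The field with $q$ elements is $\F_q$. The law of a vector of independent bits, each equal to $1$ with probability $\beta$, is denoted by $\pi_\beta$.

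\section{System Model and Main Results}\label{sec:model}
\subsection{System Model}
\subsubsection{Storage Model}
Let $\G=(\V,\Ed)$ be a simple graph with $\V=[N]$ and at least one edge. Each $e\in\Ed$ carries a file $W_e$, and the files are independent uniform bits. Server $n$ stores the files indexed by the set $\Ed_n$ of edges at $n$.

\subsubsection{PIR Protocol}
The desired index $\theta$ is uniform on $\Ed$. In an \emph{XOR protocol}, the client uses $\theta$ and private randomness, both independent of the files, to choose a query $Q_n\subseteq\Ed_n$ for each server $n$. The server is silent if $Q_n=\emptyset$, and otherwise returns $A_n=\bigoplus_{e\in Q_n}W_e$. We require
\begin{equation}\label{eq:correct}
H(W_\theta\mid\theta,Q_{[N]},A_{[N]})=0 .
\end{equation}
The condition in \cite{VAK} omits $\theta$ from the conditioning. Our scheme meets that stronger condition, and our converses need only \eqref{eq:correct}. The expected download is
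\[
\E[D]=\sum_{n\in\V}P(Q_n\ne\emptyset),
\]
and the rate is $1/\E[D]$.

\subsection{Weak Privacy}
\begin{definition}[Maximal Leakage]
For $S\subseteq\Ed_n$, let
\[
\mu_n(S)=\max_{e\in\Ed}P(Q_n=S\mid\theta=e).
\]
The maximal leakage at server $n$ is $\log\sum_S\mu_n(S)$. We denote by $D^*(\G,\varepsilon)$ the least expected download of an XOR protocol whose maximal leakage is at most $\varepsilon$ at every server. Throughout, $\lambda=2^\varepsilon$.
\end{definition}

We do not treat mutual information leakage, because a fixed budget in that metric is no constraint on large regular graphs. Asking one endpoint directly for $W_\theta$ has rate $1$ and $H(Q_n)=O((\log N)/N)$.

\subsection{Main Results}
\subsubsection{Preliminaries}
Let $\G$ be $\Delta$-regular. An \emph{incidence} is a pair $(v,e)$ with $e\in\Ed_v$. A random incidence $(v,e)$, jointly distributed with $\theta$, is \emph{$\sigma$-smooth} if $P(e=\theta)\le\sigma$ and
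\begin{equation}\label{eq:smooth}
\E\Big[\Big(P(e\in S\mid\theta,v)-\frac{|S|}{\Delta}\Big)^2\,\Big|\,v=n\Big]\le\sigma^2
\end{equation}
for every possible value $n$ of $v$ and every $S\subseteq\Ed_n$. In words, for typical $\theta$ the edge $e$ samples any fixed query accurately, although its law given $\theta$ may be far from uniform.

\begin{definition}[Smooth Walk]\label{def:walk}
An \emph{$(\ell,\sigma)$-smooth walk} is a random sequence of vertices $v_0,\dots,v_{\ell+1}$, jointly distributed with $\theta$, such that each $e_t=\{v_t,v_{t+1}\}$ is an edge and the following hold.
\begin{itemize}
\item[(a)] Given $\theta$, the vertex $v_0$ is a uniform endpoint of $\theta$. Given $(\theta,v_0)$, the edge $e_0$ is uniform on $\Ed_{v_0}$.
\item[(b)] For each $t\in[\ell]$, both $(v_t,e_t)$ and $(v_{t+1},e_t)$ are $\sigma$-smooth.
\item[(c)] The vertex $v_{\ell+1}$ is uniform on $\V$ and independent of $\theta$.
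\end{itemize}
\end{definition}
The existence of such a walk is a property of the graph alone.

\subsubsection{Leakage-Rate Tradeoffs}
Theorems~\ref{thm:ach} and~\ref{thm:conv} are proved in Sections~\ref{sec:scheme} and~\ref{sec:proofs}. Theorem~\ref{thm:coset} and Corollary~\ref{cor:main} are proved in Section~\ref{sec:special}.

\begin{theorem}[Achievability]\label{thm:ach}
Let $\Delta\ge2$ and $0<\eta\le1$. Every graph of maximum degree at most $\Delta$ has an XOR protocol with maximal leakage at most $\log(2+\eta)$ at each server, in which at most $2\Delta^{r}$ servers respond. Here
\[
r=O\big(\eta^{-1}\sqrt\Delta\,\log(\Delta/\eta)\big),
\]
with an absolute implied constant.
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
If a $\Delta$-regular graph $\G$ has an $(\ell,\sigma)$-smooth walk and $\Delta\ge8\lambda$, then
\[
D^*(\G,\varepsilon)\ge N\Big(\frac1{64\lambda^3}-3\ell\sigma\sqrt\lambda\Big).
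\]
\end{theorem}

\begin{theorem}[Sparse Graphs with Linear Download]\label{thm:coset}
For every prime $q$ and integer $s\ge1$, there is an explicit connected bipartite $q^9$-regular graph $\G_{q,s}$ with $q^{35s-9}\le N\le2q^{35s-9}$ such that
\[
D^*(\G_{q,s},\varepsilon)\ge\frac{N}{128\lambda^3}
\quad\text{whenever}\quad
s\lambda^{7/2}\le\frac{\sqrt q}{3\cdot10^6}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\varepsilon\ge0$. For XOR protocols, the following hold.
\begin{itemize}
\item[(i)] There are arbitrarily large connected regular graphs of degree at most $(\log N)^{18}$ with $D^*(\G,\varepsilon)\ge N/(128\lambda^3)$.
\item[(ii)] If $\varepsilon>1$ and $c<2$ is fixed, then graphs of maximum degree at most $(\log N)^c$ have $D^*(\G,\varepsilon)=N^{o(1)}$.
\item[(iii)] If $\varepsilon>1$, then the supremum $D^*_\Delta$ of $D^*(\G,\varepsilon)$ over all graphs of maximum degree at most $\Delta$ satisfies
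\[
\Omega(\Delta^{1/18}\log\Delta)\le\log D^*_\Delta\le O(\Delta^{1/2}\log^2\Delta)
\]
as $\Delta\to\infty$, with constants depending on $\varepsilon$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:format}
If answers may be long, the client can download all files of one endpoint of $\theta$ (compare \cite[Thm.~4]{MNU}). This costs at most $\Delta$ bits. It leaks at most one bit, since each server has only two possible queries. So for fixed $\varepsilon\ge1$, on the graphs in (i), the download of \cite{VAK} can be reduced only by a constant factor within the XOR model, but by a factor $\Omega(N/(\log N)^{18})$ outside it. Remark~\ref{rem:extend} shows that a bounded number of XORs per server does not close this gap.
\end{remark}

\section{A Weak PIR Scheme for General Graphs}\label{sec:scheme}
We keep the rule of \cite{SK,VAK} that turns one coin per server into queries, and change the law of the coins. They are fair near $\theta$, and their probability of being $1$ falls slowly to zero with the distance from $\theta$. Set
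\begin{align*}
m&=\Delta+1, & a&=2+\lceil\log(8m^2/\eta)\rceil,\\
M&=4a\lceil\sqrt m\,\rceil, & J&=\lceil6(M+1)/\eta\rceil,
\end{align*}
and define the profile
\[
b(k)=\begin{cases}
1/2,&k\le0,\\
\frac12(1-k/M)^2,&0\le k\le M,\\
0,&M\le k\le\infty.
\end{cases}
\]
The \emph{window} $V_n$ of server $n$ consists of $n$ and its neighbors $u<n$. A window has at most $m$ vertices, and a vertex lies in at most $m$ windows. So each window meets at most $m^2$ windows.

\smallskip\noindent\textbf{Step 1 -- Levels.}
The client draws $\rho$ uniformly from $[J]$. Server $n$ has level $k_n=\mathrm{dist}(n,\theta)-\rho$, where $\mathrm{dist}(n,\theta)$ is the distance to the nearer endpoint of $\theta$ and may be infinite. The server is \emph{transitional} if $0\le k_n\le M$.

\smallskip\noindent\textbf{Step 2 -- Coins.}
Consider independent bits $C_n$, $n\in\V$, with $P(C_n=1)=b(k_n)$. Let $P_n$ be the law of $C_{V_n}=(C_u)_{u\in V_n}$. For each transitional server, define the bad event
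\begin{equation}\label{eq:bad}
\mathcal B_n=\big\{P_n(C_{V_n})>3\,\pi_{b(k_n-1)}(C_{V_n})\big\}.
\end{equation}
The client draws the coins from the product law, \emph{conditioned on no bad event occurring}. Section~\ref{sec:leak} shows that this condition has positive probability.

\smallskip\noindent\textbf{Step 3 -- Queries.}
An edge $e=\{u,n\}$ with $u<n$ is put in $Q_u$ if $C_u=1$. It is put in $Q_n$ if $C_u\oplus\mathbf 1[e=\theta]=1$.

\begin{proposition}[Correctness]
The XOR of all the answers is $W_\theta$.
\end{proposition}
\begin{proof}
For all values of the coins, $\theta$ lies in exactly one query, and any other edge lies in two queries or none.
\end{proof}

\begin{remark}\label{rem:compare}
The scheme of \cite{VAK} for general graphs uses independent coins with a common value $P(C_n=0)=p$. Let $\G$ be $\Delta$-regular with $\Delta\ge4\lambda$. In that scheme, some server has at least $u=\lceil2\lambda\rceil$ upstream edges, and by \cite[Thm.~2]{VAK} it leaks at least $\log\sum_{k=1}^up^k$. If $1-p\le1/(4\lambda)$, this sum is at least $u(1-\frac{u+1}{8\lambda})>\lambda$. So leakage $\varepsilon$ forces $1-p>1/(4\lambda)$. At least $N/2$ servers have a downstream edge, and each responds with probability at least $1-p$. The download thus exceeds $N/(8\lambda)$, whereas the bound in Theorem~\ref{thm:ach} does not depend on $N$.
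\end{remark}

\section{Completing the Proofs of Theorems 1 and 2}\label{sec:proofs}
Sections~\ref{sec:rate} and~\ref{sec:leak} bound the download and the leakage of the scheme. Section~\ref{sec:converse} proves the converse.

\subsection{Rate}\label{sec:rate}
The levels in $V_n$ differ from $k_n$ by at most one. If $k_n\ge M+1$, all coins in $V_n$ are zero and $n$ is not an endpoint of $\theta$, so $Q_n=\emptyset$. Every responding server is therefore within distance $r=M+J$ of $\theta$. There are at most $2\sum_{k=0}^r(\Delta-1)^k\le2\Delta^r$ such servers, and $r$ has the order claimed in Theorem~\ref{thm:ach}.

\subsection{Maximal Leakage}\label{sec:leak}
We use the following special case of \cite[Thms.~1.1 and~2.1]{HSS}.

\begin{lemma}[Local Lemma]\label{lem:lll}
Consider finitely many independent random variables and finitely many bad events, each determined by a specified set of the variables. Suppose that each specified set meets at most $d$ specified sets, and that each bad event has probability at most $x(1-x)^d$, where $0<x<1$. Then with positive probability no bad event occurs. Moreover, if an event $\mathcal A$ is determined by a set of variables that meets at most $d$ specified sets, then
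\[
P(\mathcal A\mid\text{no bad event})\le(1-x)^{-d}P(\mathcal A).
\]
\end{lemma}

\noindent\textbf{The bad events are rare.}
Fix $\theta$, $\rho$ and a transitional server $n$. Let $\beta=b(k_n-1)\in(0,1/2]$, and let $\delta_u=\beta-b(k_u)\ge0$ for $u\in V_n$. The function $\sqrt b$ changes by at most $1/(\sqrt2M)$ per level, so
\[
\delta_u\le2\sqrt\beta\,\big(\sqrt\beta-\sqrt{b(k_u)}\big)\le\frac{\sqrt{8\beta}}{M}\le\frac2M .
\]
The likelihood ratio $\Lambda=P_n/\pi_\beta$ equals $\prod_{u\in V_n}(1+Z_u)$, where $Z_u=-\delta_u/\beta$ if $C_u=1$ and $Z_u=\delta_u/(1-\beta)$ if $C_u=0$. Under $\pi_\beta$, the $Z_u$ are independent with mean zero, and
\[
-1\le Z_u\le\frac4M\le\frac1a,\qquad
\E_{\pi_\beta}[Z_u^2]=\frac{\delta_u^2}{\beta(1-\beta)}\le\frac{16}{M^2}.
\]
For $-1\le z\le1/a$ we have $(1+z)^a\le\exp(az)\le1+az+a^2z^2$. Hence
\[
\E_{\pi_\beta}[\Lambda^a]\le\Big(1+\frac{16a^2}{M^2}\Big)^m\le\Big(1+\frac1m\Big)^m\le3 .
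\]
Before conditioning, the probability of $\mathcal B_n$ is therefore
\[
\E_{\pi_\beta}\big[\Lambda\,\mathbf 1[\Lambda>3]\big]\le3^{1-a}\,\E_{\pi_\beta}[\Lambda^a]\le3^{2-a}\le\frac{\eta}{8m^2}.
\]
Take $d=m^2$ and $x=\eta/(4m^2)$. Then $(1-x)^d\ge1-\eta/4\ge1/2$, so Lemma~\ref{lem:lll} applies and Step~2 is well defined. With $c_\eta=(1-\eta/4)^{-1}$, the conditioned law of every window $C_{V_n}$ is pointwise at most $c_\eta P_n$.

\smallskip\noindent\textbf{A dominating measure.}
If $\theta=\{u,n\}$ with $u<n$, let $\tilde C_n$ be $C_{V_n}$ with coordinate $u$ flipped. Otherwise let $\tilde C_n=C_{V_n}$. Then $Q_n$ is a function of $\tilde C_n$, and this function does not depend on $\theta$. Given $(\theta,\rho)$, there are three cases.

\emph{Case I: $k_n\le-1$.} Here $P_n=\pi_{1/2}$, which is invariant under a flip. The law of $\tilde C_n$ is at most $c_\eta\pi_{1/2}$. Both endpoints of $\theta$ are always in this case.

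\emph{Case II: $0\le k_n\le M$.} Since $\mathcal B_n$ does not occur, \eqref{eq:bad} shows that the law of $\tilde C_n$ is at most $3c_\eta\pi_{b(k_n-1)}$.

\emph{Case III: $k_n\ge M+1$.} The law of $\tilde C_n$ is $\pi_0$.

Given $\theta$, each finite value of $k_n$ has probability at most $1/J$. So for every $\theta$, the law of $\tilde C_n$ is at most
\[
\nu_n=\pi_0+c_\eta\pi_{1/2}+\frac{3c_\eta}{J}\sum_{k=0}^M\pi_{b(k-1)} .
\]
The measure $\nu_n$ does not depend on $\theta$. Hence $\sum_S\mu_n(S)$ is at most its total mass, which is at most
\[
1+\frac{1+\eta/2}{1-\eta/4}\le2+\eta .
\]
This completes the proof of Theorem~\ref{thm:ach}.

\subsection{Converse}\label{sec:converse}
We show that the queries used for decoding are dense near $\theta$, and that their density can fall only slowly along a smooth walk. Fix an XOR protocol with $\sum_S\mu_n(S)\le\lambda$ for all $n$.

\smallskip\noindent\textbf{Useful queries.}
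For each realization of $(\theta,Q_{[N]})$, some subset of the answers sums to $W_\theta$, as a linear form in the files. Otherwise, linear algebra gives a file vector $z$ with $z_\theta=1$ on which all answers vanish. Adding $z$ to the files would change $W_\theta$ and no answer, contradicting \eqref{eq:correct}.

Choose such a subset as a function of $(\theta,Q_{[N]})$. Let $S_n=Q_n$ for the servers in it, and $S_n=\emptyset$ for the others. Then $\theta$ lies in exactly one of the sets $S_n$, and
\begin{equation}\label{eq:cancel}
e\in S_u\iff e\in S_v\qquad\text{for all }e=\{u,v\}\ne\theta .
\end{equation}
Also, $P(S_n=S\mid\theta)\le\mu_n(S)$ for every $S\ne\emptyset$.

\begin{lemma}\label{lem:step}
Let $(v,e)$ be a random incidence that is conditionally independent of $Q_{[N]}$ given $\theta$. Let $\psi=\E|S_v|/\Delta$.
\begin{itemize}
\item[(i)] If $(v,e)$ is uniform over all incidences, then $\psi\ge P(e\in S_v)^2/\lambda$.
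\item[(ii)] If $(v,e)$ is $\sigma$-smooth, then $|P(e\in S_v)-\psi|\le\sigma\sqrt\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varphi(\theta,v,e,S)\ge0$ vanish when $S=\emptyset$. Conditioning on $(\theta,v,e)$ gives
\begin{equation}\label{eq:dom}
\E\,\varphi(\theta,v,e,S_v)\le\E\sum_{S\subseteq\Ed_v}\mu_v(S)\,\varphi(\theta,v,e,S).
\end{equation}

For (i), let $\varphi=\Delta/|S|$ if $e\in S$, and $\varphi=0$ otherwise. Given $v$, the edge $e$ is uniform on $\Ed_v$, so the right side of \eqref{eq:dom} is at most $\lambda$. By the Cauchy--Schwarz inequality,
\[
P(e\in S_v)^2\le\psi\cdot\E\,\varphi(\theta,v,e,S_v)\le\psi\lambda .
\]

For (ii), let $\xi(\theta,v,S)=P(e\in S\mid\theta,v)-|S|/\Delta$, which vanishes at $S=\emptyset$. By conditional independence,
\[
P(e\in S_v)-\psi=\E\,\xi(\theta,v,S_v).
\]
Apply \eqref{eq:dom} to $\varphi=\xi^2$, condition on $v$, and use \eqref{eq:smooth}. This gives $\E\,\xi(\theta,v,S_v)^2\le\lambda\sigma^2$, and (ii) follows.
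\end{proof}

Draw the smooth walk conditionally independently of the queries given $\theta$, and put $\psi_t=\E|S_{v_t}|/\Delta$.

\smallskip\noindent\textbf{The start of the walk.}
The incidence $(v_0,\theta)$ is uniform, and $P(\theta\in S_{v_0})=1/2$. Lemma~\ref{lem:step}(i) gives $\psi_0\ge1/(4\lambda)$. By Definition~\ref{def:walk}(a), $P(e_0\in S_{v_0})=\psi_0$ and $P(e_0=\theta)=1/\Delta$. So \eqref{eq:cancel} and $\Delta\ge8\lambda$ give
\[
P(e_0\in S_{v_1})\ge\frac1{4\lambda}-\frac1\Delta\ge\frac1{8\lambda}.
\]
Since $\G$ is regular, $(v_1,e_0)$ is also a uniform incidence. Lemma~\ref{lem:step}(i) now gives $\psi_1\ge1/(64\lambda^3)$.

\smallskip\noindent\textbf{The smooth steps.}
Let $t\in[\ell]$. Using Lemma~\ref{lem:step}(ii), then \eqref{eq:cancel} with $P(e_t=\theta)\le\sigma$, and then Lemma~\ref{lem:step}(ii) again,
\begin{align*}
\psi_{t+1}&\ge P(e_t\in S_{v_{t+1}})-\sigma\sqrt\lambda\\
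&\ge P(e_t\in S_{v_t})-\sigma-\sigma\sqrt\lambda\;\ge\;\psi_t-3\sigma\sqrt\lambda .
\end{align*}

\smallskip\noindent\textbf{The end of the walk.}
The vertex $v_{\ell+1}$ is uniform and independent of $(\theta,Q_{[N]})$. Therefore
\[
\frac{\E[D]}N=P(Q_{v_{\ell+1}}\ne\emptyset)\ge\psi_{\ell+1}\ge\frac1{64\lambda^3}-3\ell\sigma\sqrt\lambda .
\]
This completes the proof of Theorem~\ref{thm:conv}.

\begin{remark}\label{rem:extend}
Lower bounds on $D^*$ also apply to other short linear answers. Consider an $\F_2$-linear protocol with any file length, maximal leakage at most $\varepsilon$, and at most $k$ answer bits per server. Set all but the first bit of each file to zero. The desired bit is a sum of one combination of answer bits from each server, and asking for just these combinations is an XOR protocol. Each old query allows at most $2^k$ combinations, so the new leakage is at most $\varepsilon+k$. Hence, on average, at least $D^*(\G,\varepsilon+k)$ servers respond in the original protocol.
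\end{remark}

\section{Special Graphs}\label{sec:special}
We now construct the graphs of Theorem~\ref{thm:coset}. They contain many copies of $K_{q,q}$, and the walk will pass from one copy to the next. At each vertex, a copy occupies a line in a vector space, and these lines are good samplers.

\subsection{Coset Graphs of $\mathrm{SL}_6$}
Let $\F=\F_{q^s}$. Choose a nonzero $\omega\in\F$ such that $1,\omega,\dots,\omega^{s-1}$ is a basis over $\F_q$. In $\Gamma=\mathrm{SL}_6(\F)$, consider the subgroups
\[
H_0=\left\{\begin{pmatrix}I&X\\0&I\end{pmatrix}\right\},\qquad
H_1=\left\{\begin{pmatrix}I&0\\\omega Y&I\end{pmatrix}\right\},
\]
where $X$ and $Y$ range over $\F_q^{3\times3}$. Both are isomorphic to the additive group $\F_q^{3\times3}$.

The vertices of $\G_{q,s}$ are the left cosets of $H_0$ and of $H_1$. Its edges are the elements of $\Gamma$, with $g$ joining $gH_0$ to $gH_1$. Thus the edges at a vertex are the elements of that coset. Since $H_0\cap H_1=\{I\}$, the graph is simple. It is bipartite and $q^9$-regular, with $N=2|\Gamma|/q^9$. As
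\[
|\Gamma|=q^{35s}\prod_{i=2}^6(1-q^{-is})\in\big[\tfrac12q^{35s},\,q^{35s}\big],
\]
we get $q^{35s-9}\le N\le2q^{35s-9}$.

For nonzero $x,y\in\F_q^3$, let $L_0(x,y)$ be the subgroup of $H_0$ given by $X\in\F_q\,xy^{\top}$. Let $L_1(x,y)$ be the subgroup of $H_1$ given by $Y\in\F_q\,yx^{\top}$. We call these groups of order $q$ \emph{lines} of type $0$ and type $1$, and we call their elements \emph{letters}.

The lines $L_0(x,y)$ and $L_1(x',y')$ are \emph{adjacent} if $x^\top x'=y^\top y'=0$. In that case $XY=YX=0$ for all their elements, so adjacent lines commute elementwise. Any two vectors in $\F_q^3$ have a common nonzero orthogonal vector. Hence any two lines of the same type have a common adjacent line, and any two lines are joined by two or three adjacency steps.

\subsection{Short Chains of Commuting Lines}
\begin{lemma}\label{lem:words}
Every element of $\Gamma$ is a product of at most $1680s$ letters. In particular, $\G_{q,s}$ is connected.
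\end{lemma}
\begin{proof}
For $i\ne j$, let $T_{ij}(f)$ be the identity matrix with $f$ added in position $(i,j)$. For $i\le3<j$ and $c\in\F_q$, both $T_{ij}(c)$ and $T_{ji}(c\omega)$ are letters.

Fix $i\le3<j$ and a third index $k$. For $z\in\F^2$, put $u(z)=T_{ik}(z_1)T_{jk}(z_2)$, so that $u(z+z')=u(z)u(z')$. Let $\Phi=T_{ij}(1)T_{ji}(\omega)$. Then
\[
\Phi\,u(z)\,\Phi^{-1}=u(Bz),\qquad
B=\begin{pmatrix}1+\omega&1\\\omega&1\end{pmatrix}.
\]
We have $B+B^{-1}-2I=\omega I$. Every $f\in\F$ is a polynomial in $\omega$ of degree less than $s$, so $fI=\sum_{|t|<s}c_tB^t$ for some $c_t\in\F_q$. Therefore
\begin{align*}
u(fz)&=\prod_{t=1-s}^{s-1}\Phi^t\,u(c_tz)\,\Phi^{-t}\\
&=\Phi^{1-s}\,u(c_{1-s}z)\,\Phi\,u(c_{2-s}z)\cdots\Phi\,u(c_{s-1}z)\,\Phi^{1-s}.
\end{align*}
If $k>3$, take $z=(1,0)^\top$. If $k\le3$, take $z=(0,\omega)^\top$. In both cases each $u(c_tz)$ is a letter. The last product has $2s-1$ such factors and $4(s-1)$ factors $\Phi^{\pm1}$, so it uses at most $10s$ letters. It equals $T_{ik}(f)$ in the first case and $T_{jk}(f\omega)$ in the second.

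This covers every elementary matrix with one index in $\{1,2,3\}$ and the other in $\{4,5,6\}$. If $i$ and $j$ lie in the same half, then $T_{ij}(f)$ is the commutator of $T_{ik}(f)$ and $T_{kj}(1)$ for any $k$ in the other half. It therefore needs at most $40s$ letters.

Finally, Gaussian elimination reduces a matrix of determinant $1$ to $I$ with at most seven row additions per column: two to make the pivot $1$, and five to clear the column. So $42$ elementary matrices suffice, and $42\cdot40s=1680s$.
\end{proof}

Set $\ell=6000s$, and fix one line $L^*_\tau$ of each type $\tau\in\{0,1\}$.

\begin{lemma}\label{lem:chain}
For every $\tau\in\{0,1\}$ and $\gamma\in\Gamma$, there are lines $L^{(0)},\dots,L^{(\ell)}$ and elements $w_t\in L^{(t)}$, $t\in[\ell]$, such that consecutive lines are adjacent, $L^{(0)}=L^{(\ell)}=L^*_\tau$, and $w_1\cdots w_\ell=\gamma$.
\end{lemma}
\begin{proof}
Write $\gamma$ as in Lemma~\ref{lem:words}. Start at $L^*_\tau$, visit the lines of the letters in order, and return to $L^*_\tau$, using two or three adjacency steps each time. This takes at most $3(1680s+1)\le\ell$ steps. The number of steps is even, because types alternate. Pad it to $\ell$ by moving back and forth. Take $w_t$ to be the corresponding letter at each designated visit, and $I$ elsewhere.
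\end{proof}

\subsection{A Smooth Walk}
\begin{proposition}\label{prop:walk}
The graph $\G_{q,s}$ has a $(6000s,\,q^{-1/2})$-smooth walk.
\end{proposition}
\begin{proof}
The index $\theta$ is uniform on $\Gamma$. All of the following choices are independent of $\theta$.

Draw $\tau\in\{0,1\}$, $\gamma\in\Gamma$ and $\kappa_1,\kappa_2\in\mathrm{GL}_3(\F_q)$ uniformly and independently. Let $\kappa=\mathrm{diag}(\kappa_1,\kappa_2)$. Conjugation by $\kappa$ is an automorphism of $\Gamma$. It acts on $H_0$ by $X\mapsto\kappa_1X\kappa_2^{-1}$ and on $H_1$ by $Y\mapsto\kappa_2Y\kappa_1^{-1}$. So it maps any fixed line to a uniformly random line of the same type.

Take the chain of Lemma~\ref{lem:chain} as a fixed function of $(\tau,\gamma)$. Put $U_t=\kappa L^{(t)}\kappa^{-1}$, a line of type $\tau_t=(\tau+t)\bmod2$. Consecutive lines $U_{t-1}$ and $U_t$ commute. Given the choices so far, draw $h\in H_\tau$ and $\alpha_t\in U_t$, $0\le t\le\ell$, uniformly and independently. Define
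\[
g_0=\theta h,\qquad g_t=g_{t-1}\,\kappa w_t\kappa^{-1}\quad(t\in[\ell]).
\]
The walk is given by $v_0=\theta H_\tau$, $e_0=g_0\alpha_0$, and
\begin{align*}
v_t&=g_{t-1}\alpha_{t-1}H_{\tau_t}&&(1\le t\le\ell+1),\\
e_t&=g_t\alpha_{t-1}\alpha_t&&(1\le t\le\ell).
\end{align*}
The edge $e_0$ lies in the cosets $v_0$ and $v_1$. For $t\ge1$, the element $\alpha_{t-1}$ commutes with $U_t$, so
\[
e_t=g_{t-1}\alpha_{t-1}\cdot(\kappa w_t\kappa^{-1}\alpha_t)=g_t\alpha_t\cdot\alpha_{t-1}.
\]
The first form shows that $e_t\in v_t$. The second shows that $e_t\in v_{t+1}$, since $\tau_{t-1}=\tau_{t+1}$. So this is a walk, and we check the three conditions of Definition~\ref{def:walk}.

\emph{Condition (a).} The bit $\tau$ picks a uniform endpoint of $\theta$. Given $(\theta,\tau,\alpha_0)$, the element $h$ is uniform on $H_\tau$. Hence $e_0$ is uniform on the coset $v_0$.

\emph{Condition (c).} We have $v_{\ell+1}=\theta h\,\kappa\gamma\kappa^{-1}\alpha_\ell H_{1-\tau}$. The line $U_\ell=\kappa L^*_\tau\kappa^{-1}$ does not depend on $\gamma$, so $\gamma$ is independent of $(\theta,\tau,h,\kappa,\alpha_\ell)$. Given $(\theta,\tau)$, the vertex $v_{\ell+1}$ is therefore uniform on one side of the graph. The sides have equal size, and $\tau$ is uniform and independent of $\theta$.

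\emph{Condition (b).} Let $(v,e)$ be one of the two incidences at step $t\in[\ell]$. Write $e=g\alpha$, where
\[
(g,\alpha,U)=\begin{cases}
(g_t\alpha_{t-1},\,\alpha_t,\,U_t),&v=v_t,\\
(g_t\alpha_t,\,\alpha_{t-1},\,U_{t-1}),&v=v_{t+1}.
\end{cases}
\]
In both cases $v=gH_i$, where $i$ is the type of $U$. Let $\Omega$ collect all random choices other than $\theta$ and $\alpha$. The pair $(\theta,\Omega)$ determines $g$, $U$ and $v$, and given this pair, $e$ is uniform on the $q$ edges of $gU$. In particular, $P(e=\theta)\le1/q$. By Jensen's inequality, \eqref{eq:smooth} will follow from
\begin{equation}\label{eq:line}
\E\Big[\Big(\frac{|S\cap gU|}{q}-\frac{|S|}{\Delta}\Big)^2\,\Big|\,v=n\Big]\le\frac1q .
\end{equation}

The element $g$ equals $\theta$ times a function of $\Omega$. So it is uniform on $\Gamma$ and independent of $\Omega$. Given $v=n$, it follows that $g$ is uniform on the coset $n$, and that $U$ is an independent uniform line of the matching type. Identify the coset $n$ with $\F_q^{3\times3}$. Then $gU$ becomes $X+\F_q\,xy^\top$, where $X$ is a uniform matrix, $x$ and $y$ are uniform nonzero vectors, and the three are independent.

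Expand the indicator of $S$ as $\sum_Zc_Z\chi_Z$ over $Z\in\F_q^{3\times3}$, where $\chi_Z(X)=\exp(2\pi\mathrm i\operatorname{tr}(Z^\top X)/q)$. Then $c_0=|S|/\Delta$, and $\sum_{Z\ne0}|c_Z|^2=c_0(1-c_0)\le1/4$. Averaging $\chi_Z$ over $X+\F_q\,xy^\top$ gives $\chi_Z(X)$ if $x^\top Zy=0$, and gives $0$ otherwise. By orthogonality, the left side of \eqref{eq:line} equals
\[
\sum_{Z\ne0}|c_Z|^2\,P(x^\top Zy=0).
\]
For $Z\ne0$, both $P(Zy=0)$ and $P(x^\top Zy=0\mid Zy\ne0)$ are at most $(q^2-1)/(q^3-1)<1/q$. The sum is thus at most $1/(2q)$, which proves \eqref{eq:line}.
\end{proof}

\subsection{Leakage-Rate Tradeoff for the Coset Graphs}
\begin{proof}[Proof of Theorem~\ref{thm:coset}]
The stated properties of the graph were shown above. The hypothesis gives $\Delta=q^9\ge8\lambda$ and
\[
3\ell\sigma\sqrt\lambda=\frac{18000\,s\sqrt\lambda}{\sqrt q}\le\frac{0.006}{\lambda^3}\le\frac1{128\lambda^3}.
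\]
Now apply Theorem~\ref{thm:conv} to the walk of Proposition~\ref{prop:walk}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For a large prime $q$, take $s=\lfloor\sqrt q/(3\cdot10^6\lambda^{7/2})\rfloor$. Then $\log N=\Theta(\sqrt q\log q)$, so $\Delta=q^9\le(\log N)^{18}$ once $q$ is large enough. Theorem~\ref{thm:coset} gives (i).

For any large $\Delta$, Bertrand's postulate provides a prime $q\in[\Delta^{1/9}/2,\Delta^{1/9}]$. The same graph then gives the lower bound in (iii).

For $\varepsilon>1$, Theorem~\ref{thm:ach} with $\eta=\min\{1,\lambda-2\}$ gives $\log D^*(\G,\varepsilon)=O(\sqrt\Delta\log^2\Delta)$. This is the upper bound in (iii), and it is $o(\log N)$ under the hypothesis of (ii).
\end{proof}

\begin{remark}
The leakage may also grow with the degree. Take $s=\lfloor q^{1/4}\rfloor$ with $q$ large. Then $\Delta\le(\log N)^{36}$, and Theorem~\ref{thm:coset} applies for all $\lambda\le q^{1/15}$, that is, for all $\varepsilon\le\frac1{135}\log\Delta$. Throughout this range, XOR protocols download at least $N/(\log N)^{O(1)}$ bits. At $\varepsilon=\log(\Delta+1)$, asking directly for $W_\theta$ is allowed, and the download is one bit. So increasing the leakage by a constant factor takes the download from nearly $N$ to $1$.
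\end{remark}

\section{Conclusion}
For XOR protocols with a fixed maximal leakage above one bit, the worst-case download on graphs of maximum degree $\Delta$ is exponential in a power of $\Delta$. Such leakage reduces the download to $N^{o(1)}$ on all graphs of degree at most $(\log N)^c$ with $c<2$, but it saves only a constant factor on some graphs of degree at most $(\log N)^{18}$. We have not determined the exact exponent. It also remains open whether a similar lower bound holds for long files when each server may return an arbitrary function of its files that is at most one file long.

\end{document}
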